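\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{AdaGrad Need Not Converge on Polynomials:\\ \L ojasiewicz's Theorem at a Flip Bifurcation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whatever its learning rate, AdaGrad drives the gradient of a smooth loss to zero along every bounded trajectory, and on convex losses these trajectories converge. Without convexity, convergence of iterates is normally deduced from the \L ojasiewicz inequality. That argument needs steps small enough to decrease the loss, which is the tuning AdaGrad is meant to avoid. We show that without tuning the conclusion is false. For every learning rate and every positive initial accumulator, we construct a coercive polynomial in six variables and an open set of initial points from which the iterates stay bounded and accumulate on a whole circle. The example covers both scalar and coordinatewise AdaGrad. We also locate the obstruction: on an analytic loss, convergence can fail only if every limit point lies exactly at a flip bifurcation and violates the Morse--Bott condition. For a constant step size even the Morse--Bott condition is not enough. There the loss can decrease monotonically to its global minimum while the iterates circle forever.
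\end{abstract}

\section{Introduction}

A basic question about an optimization method is whether its iterates settle at a single point. A vanishing gradient does not guarantee this, because the iterates may keep moving along a continuum of critical points. \citet{loj} excluded such motion for bounded gradient flows of analytic functions, and \citet{ama} extended his theorem to algorithms that decrease the loss sufficiently at every step.

AdaGrad \citep{duchi,mcmahan} is designed to work without a step size restriction. Its gradients tend to zero for every learning rate \citep{ward}, and \citet{tp} proved that its iterates converge, again for every learning rate, on smooth convex losses with a minimizer. To our knowledge, the nonconvex counterpart has remained open:
\begin{quote}
\emph{Does every bounded AdaGrad trajectory on an analytic loss, or at least on a polynomial, converge?}
\end{quote}

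The difficulty is that AdaGrad need not ever become a descent method. It reduces its step only while the gradient is appreciable, so the step can approach the stability threshold of the limiting Hessian. The iterates then stay on the edge of stability for all time. \citet{gan} describes gradient descent in this regime by splitting its motion in two: a period-two oscillation normal to the critical set, born in a flip bifurcation, and a tangent drift that is quadratic in the amplitude and lowers the sharpness.

In that paper the splitting explains convergence. We use it to answer the question above in the negative. For AdaGrad the squared amplitudes are summable, so the tangent drift has finite total length. We build a polynomial on which each short burst of drift sets off a much longer stretch of ordinary descent, and these stretches add up to infinitely many turns around a circle.

We prove three things.
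\begin{itemize}
\item Both standard forms of AdaGrad fail to converge on a coercive polynomial in six variables, from an open set of initial points (Theorem~\ref{thm:main}).
\item On an analytic loss, a bounded trajectory does converge, at any learning rate, if one of its limit points is not a flip point or satisfies the Morse--Bott condition (Propositions~\ref{prop:noflip} and~\ref{prop:mb}).
\item Gradient descent with a constant step can fail to converge even when an analytic loss decreases to zero near a Morse--Bott manifold of minimizers (Theorem~\ref{thm:gd}).
\end{itemize}

\section{Related Work}

\textbf{Convergence of iterates.} The theory of \citet{ama} was extended to nonsmooth problems by \citet{abs} and to variable metrics by \citet{fgp}. All three assume sufficient decrease. \citet{laisong} and \citet{chzhen} dispense with monotonicity for the subgradient method on semialgebraic functions, using steps of order $1/k$. The steps of deterministic AdaGrad have a positive limit, so those results do not apply.

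\textbf{AdaGrad.} \citet{ward} bound the gradient norm without tuning, and \citet{xie} give rates under strong convexity or a Polyak--\L ojasiewicz inequality. \citet{barakat} analyze an adaptive momentum method under the Kurdyka--\L ojasiewicz property, with an upper bound imposed on the effective step. The closest result is the convex theorem of \citet{tp}, which treats the same two variants as we do.

\textbf{Edge of stability.} The regime was documented by \citet{cohen21}, and for adaptive methods by \citet{cohen22}. The feedback between oscillation and sharpness, with its approximately conserved quantity, appears in \citet{lyu} and \citet{damian}. Recent treatments include \citet{litman}, \citet{berthier} and \citet{regis}. We take the normal and tangent decomposition at a flip bifurcation from \citet{gan}, and prove directly all the estimates we need.

\textbf{Counterexamples and borrowed devices.} The nonconvergent trajectories of \citet{palis} and \citet{rios} use functions that are neither analytic nor semialgebraic, and the infinite winding is built into the function. In our examples the algorithm generates the winding. We use three known devices: delayed loss of stability \citep{neishtadt,baesens}, transport by switching between potentials as in ratchet models \citep{reimann}, and, in Section~\ref{sec:example}, the rotating solutions of the second-harmonic generation equations \citep{armstrong}.

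\section{AdaGrad and Flip Bifurcations}

Let $\Loss:\R^d\to\R$ be a loss and write $g_k=\nabla\Loss(x_k)$. We study iterations
\begin{equation}\label{eq:iter}
x_{k+1}=x_k-D_kg_k
\end{equation}
with symmetric positive definite matrices $D_k$. AdaGrad has a learning rate $\eta>0$ and accumulators $b_{k,i}$, all starting at $b_0>0$. It takes $D_k=\eta\,\mathrm{diag}(b_{k+1,i})^{-1}$, where
\[
b_{k+1,i}^2=b_{k,i}^2+\|g_k\|^2\ \ \text{(scalar)}
\qquad\text{or}\qquad
b_{k+1,i}^2=b_{k,i}^2+g_{k,i}^2\ \ \text{(coordinatewise)}.
\]
Every statement about AdaGrad below holds for both variants. The following fact is standard \citep{ward,tp}. Its proof, like all others, is in Appendix~\ref{app}.

\begin{lemma}\label{lem:sum}
If $\Loss$ is $C^2$ and an AdaGrad trajectory is bounded, then $\sum_k\|g_k\|^2<\infty$, the matrices $D_k$ converge to some $D\succ0$, and $\sum_k\|D_{k+1}-D_k\|<\infty$.
\end{lemma}

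In particular, all limit points are critical. We distinguish them by two properties.

\begin{definition}
Suppose $D_k\to D\succ0$. A critical point $x_*$ is a \emph{flip point} if $I-D\nabla^2\Loss(x_*)$ has the eigenvalue $-1$. It is \emph{Morse--Bott} if the critical set near $x_*$ is a $C^2$ submanifold $\M$ with $\ker\nabla^2\Loss(x)=T_x\M$ for all $x\in\M$.
\end{definition}

\textbf{The \L ojasiewicz inequality.} We use the following result of \citet{loj}. If $\Loss$ is analytic near a critical point $x_*$, there are $C>0$ and $\vartheta\in[1/2,1)$ such that
\begin{equation}\label{eq:loj}
|\Loss(x)-\Loss(x_*)|^{\vartheta}\le C\|\nabla\Loss(x)\|\qquad\text{near }x_*.
\end{equation}

\section{Application to the Convergence of Iterates}

\subsection{Simple Cases}

Away from the bifurcation, \L ojasiewicz's argument survives even if the step is too large for descent.

\begin{proposition}\label{prop:noflip}
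Let $(x_k)$ satisfy \eqref{eq:iter} with $g_k\to0$ and $D_k\to D\succ0$. Suppose $\Loss$ is analytic near a limit point $x_*$ that is not a flip point. Then $x_k\to x_*$ and $\sum_k\|x_{k+1}-x_k\|<\infty$.
\end{proposition}

At a flip point the normal oscillation may decay slowly. Near a Morse--Bott manifold, however, the tangent motion is quadratic in the gradient, so square summability controls it.

\begin{proposition}\label{prop:mb}
Let $(x_k)$ satisfy \eqref{eq:iter} and the three conclusions of Lemma~\ref{lem:sum}. Suppose $\Loss$ is $C^3$ near a limit point $x_*$ that is Morse--Bott. Then $x_k\to x_*$.
\end{proposition}

No spectral gap or sign condition on a Lyapunov coefficient is needed here. The proposition covers, for example, smooth least squares problems at interpolating points where the residual has a surjective Jacobian.

\subsection{General Case}

It remains to consider trajectories whose limit points are all flip points and all fail the Morse--Bott condition. We now construct such a trajectory, taking $\eta=1$.

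\textbf{The polynomial.} Put $\omega(Y)=(Y+1)(Y+2)(Y+3)$, and define the polynomial $W_0$ by
\begin{equation}\label{eq:W0}
W_0'=Y\omega^6,\qquad W_0(-3)+W_0(-2)+W_0(-1)+(\sqrt{12}-3)W_0(0)=0 .
\end{equation}
Its graph is a staircase that descends through flat treads at $-3,-2,-1$ to a strict minimum at $0$. In particular $W_0(0)<0$. For $j=1,2,3$ we fix the following data.
\begin{itemize}
\item $H_j$ is the Hermite interpolant of degree at most $25$ that equals $1$ at $-j$, vanishes at the other three points of $\{-3,-2,-1,0\}$, and has derivative divisible by $Y\omega^7$.
\item $\Lambda_j$ is the quadratic that equals $1$ at $-j$ and vanishes at the other two points of $\{-3,-2,-1\}$.
\item For $\xi=\|\xi\|(\cos\theta,\sin\theta)\in\R^2$, the linear forms $C_j$ and $S_j$ are $\|\xi\|\cos(\theta-2\pi j/3)$ and $\|\xi\|\sin(\theta-2\pi j/3)$.
\item The number $a_j>0$ is determined by
\begin{equation}\label{eq:aj}
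\int_{\R}\frac{dz}{3\,(j\,\omega'(-j)^6z^6+a_j)}=1 .
\end{equation}
\end{itemize}
For a small constant $\eps>0$, set
\begin{align*}
W(Y,\xi)&=W_0(Y)+\eps\sum_jH_j(Y)C_j(\xi),\\
a(Y,\xi)&=\sum_ja_j\big(1-\eps S_j(\xi)\big)\Lambda_j(Y)^2,\qquad
A(Y,\xi)=\int_0^Ya(Y',\xi)\,dY'.
\end{align*}
The variables of the loss are $x=(p,y,c,r,\xi)\in\R^4\times\R^2$. With
\[
m=200,\qquad Y=\frac{\sqrt3\,y}{r^8},\qquad \rho=\frac{c}{r^2},\qquad h=\|\xi\|^2-1,
\]
define
\begin{equation}\label{eq:loss}
\begin{aligned}
\Loss={}&p^2(1-c+\sqrt3\,y)+r^mW(Y,\xi)-r^{m+12}A(Y,\xi)+r^{m+4}\Big(2\rho-\frac{\rho^2}{2}\Big)\\
&+\frac{h^2}{8}+(p^2+y^2+c^2+r^2+h^2)^{m+1}.
\end{aligned}
\end{equation}
The degrees of $W$ and $A$ in $Y$ are at most $25$ and $5$, so no negative power of $r$ remains and $\Loss$ is a polynomial. The last term makes it coercive, since the others have degree at most $m+6$.

\textbf{The mechanism.} Let $b$ be the accumulator of the coordinate $p$, and put
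\[
\mu=\frac{1-c-b}{r^8}.
\]
The coordinate $p$ is the oscillating normal direction, and its flip threshold is $\mu+Y=0$. The coordinate $c$ slowly decreases, which raises the sharpness past the threshold. After a delay, $p$ oscillates in a short burst, and the resulting tangent drift lifts $Y$ to the top of the staircase.

Then $Y$ slides down again. It waits on tread $j$ for a time that depends on $\theta$ through $A$, and meanwhile $\theta$ descends the potential $W(-j,\cdot)$. Each of these three motions is a gradient flow, but their weighted sum rotates the circle. One cycle adds order $r^8$ to the accumulator and turns $\theta$ by order $r^6$.

To make this precise, fix a small $\bar r>0$. A \emph{state} consists of $x$ and the accumulators. Let $\Reg$ be the set of states with all accumulators within $\bar r$ of $1$ and
\[
0<r\le\bar r,\quad -5\le Y\le1,\quad \tfrac12\le\rho\le\tfrac32,\quad|\mu|\le5,\quad|p|\le3r^8,\quad|h|\le r^m .
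\]
We choose $\eps$ first and $\bar r$ second. In the next two lemmas and their proofs, $o(1)$ denotes a quantity that tends to zero with $\bar r$, uniformly over the states considered.

\begin{definition}
A state is \emph{primed} if
\begin{gather}
0.9\le\rho\le1.1,\quad|Y|\le\eps,\quad3.2\le\mu\le3.8,\quad\tfrac12r^m\le|p|\le2r^m,\quad|h|\le r^m,\label{eq:P1}\\
0<r\le\bar r/2,\quad\text{and all accumulators are within $\bar r/2$ of $1$.}\label{eq:P2}
\end{gather}
\end{definition}

Suppose the state at time $k_0$ is primed. Mark its values with a star and put $s=r_*^8$. The first lemma describes the normal oscillation and the drift it causes.

\begin{lemma}\label{lem:burst}
There is a time $k_1\in(k_0,k_0+r_*^{-9}]$ such that the state stays in $\Reg$ up to $k_1$, and at $k_1$
\[
Y=-\mu_*+o(1),\qquad\mu=-Y_*+o(1),\qquad\tfrac14r_*^m\le|p|\le\tfrac12r_*^m .
\]
Moreover, $\sum_{k_0\le k<k_1}p_k^2=\big(\tfrac13(\mu_*+Y_*)+o(1)\big)s$.
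\end{lemma}

The second lemma follows the descent of the staircase and closes the cycle.

\begin{lemma}\label{lem:cycle}
There is a time $k_2>k_1$ such that the state stays in $\Reg$ up to $k_2$ and satisfies \eqref{eq:P1} at $k_2$. Between $k_0$ and $k_2$,
\begin{enumerate}
\item $c$ decreases by an amount in $[s,3s]$;
\item the squared gradient norms sum to at most $6s$;
\item the angle $\theta$, lifted to $\R$, increases by at least $\eps^2r_*^6$.
\end{enumerate}
\end{lemma}

Since $c\approx r^2$, the gain in $\theta$ is at least proportional to the loss in $\log c$. Repeating the cycle gives our main result.

\begin{theorem}\label{thm:main}
For every $\eta>0$ and $b_0>0$ there are a coercive polynomial on $\R^6$ and a nonempty open set $U\subset\R^6$ with the following property. For each $x_0\in U$, the scalar and the coordinatewise AdaGrad trajectories are bounded, and the set of limit points of each is a circle.
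\end{theorem}

\section{Illustrative Example: A Constant Step}\label{sec:example}

Proposition~\ref{prop:noflip} needs only $g_k\to0$, whereas Proposition~\ref{prop:mb} uses the square summability that AdaGrad provides. An exactly solvable example shows that this difference is real. The notation of this section is independent of the previous one.

For $P$ near $0$, define the analytic functions
\[
\Upsilon(P)=\frac{P}{4-9P},\qquad\varrho_1=1-P^2,\qquad\varrho_2=\Big(\frac{\Upsilon(P\varrho_1^2)}{\Upsilon(P)}\Big)^{1/2}=1+O(P^2).
\]

\begin{lemma}\label{lem:phase}
There is an analytic function $\sigma(P)=P+O(P^2)$ such that, for small $P>0$, the number $t=\sqrt{\sigma(P)}$ satisfies
\begin{equation}\label{eq:phase}
\arcsin\frac{(4-9P)t}{\varrho_2}+\arcsin(Pt)=2\arcsin\frac{2t}{\varrho_1}.
\end{equation}
\end{lemma}

The following functions are then analytic near $P=0$:
\[
u_1=\sqrt{\varrho_1^2-4\sigma},\quad u_2=\sqrt{\varrho_2^2-(4-9P)^2\sigma},\quad u_3=\sqrt{1-P^2\sigma},\quad B=\sqrt{\sigma/\Upsilon}.
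\]
Define $F$ by $F(0)=0$ and $2F'=1+u_1+(1-u_2)\Upsilon'$. For $(p,y,\xi)\in\mathbb C^3=\R^6$, with all coefficients evaluated at $P=|p|^2$, let
\begin{equation}\label{eq:loss2}
\Loss=F+\frac{1-u_2}{2}\big(|y|^2-\Upsilon\big)+\frac{1-u_3}{2}\big(|\xi|^2-1\big)+B\,\mathrm{Re}(\xi y\bar p^{\,2}).
\end{equation}

\begin{theorem}\label{thm:gd}
On a neighborhood of the circle $\Gamma=\{p=y=0,\ |\xi|=1\}$, the loss \eqref{eq:loss2} is analytic and nonnegative, and its zero set $\{p=0\}$ is Morse--Bott. Gradient descent with step $1$ has a trajectory in this neighborhood along which the loss decreases strictly, $\Loss(x_k)\sim(4k)^{-1/2}$, and the set of limit points is $\Gamma$.
\end{theorem}

On $\Gamma$ the critical eigenvalue is double, so the example lies outside the spectral gap assumption of \citet{gan}.

\section{Conclusion}

The convex convergence theorem for AdaGrad does not extend to polynomials, and the flip bifurcation is the only obstruction. For a bounded trajectory on an analytic loss, the results are as follows.

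\begin{center}
\begin{tabular}{lll}
\toprule
Hypothesis & AdaGrad & Constant step, $g_k\to0$\\
\midrule
Some limit point is not a flip point & converges & converges\\
Some limit point is Morse--Bott & converges & can fail\\
None & can fail & can fail\\
\bottomrule
\end{tabular}
\end{center}

The circle in Theorem~\ref{thm:main} consists of degenerate saddle points. We do not know whether a nonconvergent AdaGrad trajectory on an analytic loss can accumulate at a local minimizer. We have not tried to minimize the dimension or the degree.

\section*{Impact Statement}

These results mark the limits of a convergence guarantee in exact arithmetic. The first construction passes through oscillations far below machine precision, so it does not predict failures in practical training.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

We write $\Delta z$ for the change in a quantity $z$ over one step. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. In the analysis of \eqref{eq:loss}, the constants in $O(\cdot)$ are independent of the state, of $\bar r$, and of small $\eps$.

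\subsection{Proof of Lemma \ref{lem:sum}}

Group the coordinates into blocks $I$ that share an accumulator: one block in the scalar variant, and $d$ blocks otherwise. Let $K$ bound $\|\nabla^2\Loss\|$ on a ball containing the trajectory. Then
\[
\Loss(x_{k+1})-\Loss(x_k)\le-\sum_I\frac{\eta}{b_{k+1,I}}\Big(1-\frac{K\eta}{2b_{k+1,I}}\Big)\|g_{k,I}\|^2 .
\]
A block with a bounded accumulator contributes an absolutely summable series. A block with an unbounded accumulator eventually contributes at most
\[
-\frac{\eta\|g_{k,I}\|^2}{2b_{k+1,I}}\le-\frac\eta2(b_{k+1,I}-b_{k,I}),
\]
and these terms sum to $-\infty$. Since $\Loss(x_k)$ is bounded, every accumulator is bounded. They are also nondecreasing, and the three conclusions follow. \qed

\subsection{Proof of Proposition \ref{prop:noflip}}

After the change of variables $x\mapsto D^{-1/2}x$ we may assume $D=I$. Assume also $\Loss(x_*)=0$. By hypothesis, $2$ is not an eigenvalue of $H=\nabla^2\Loss(x_*)$. Let $\Pi_\lambda$ be the spectral projections of $H$, and set
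\[
E(x)=\Loss(x)-\tfrac12\sum_{\lambda>2}\|\Pi_\lambda\nabla\Loss(x)\|^2 .
\]
For $x_k$ near $x_*$ and $k$ large, Taylor expansion gives
\[
g_{k+1}=(I-H)g_k+o(\|g_k\|),\qquad \Delta\Loss=-\langle g_k,(I-\tfrac12H)g_k\rangle+o(\|g_k\|^2),
\]
where the relative errors vanish as $\|x_k-x_*\|+1/k\to0$. Therefore
\[
\Delta E=-\sum_{\lambda<2}\frac{2-\lambda}{2}\|\Pi_\lambda g_k\|^2-\sum_{\lambda>2}\frac{(\lambda-1)(\lambda-2)}{2}\|\Pi_\lambda g_k\|^2+o(\|g_k\|^2).
\]
So there is a ball $\mathcal B$ centered at $x_*$ such that $\Delta E\le-\kappa\|g_k\|^2$ and $\|g_{k+1}\|\le C\|g_k\|$ whenever $x_k\in\mathcal B$ and $k$ is large. Since $\vartheta\ge1/2$, inequality \eqref{eq:loj} lets us assume $|E|^\vartheta\le C\|\nabla\Loss\|$ on the ball of twice the radius, which contains $x_{k+1}$.

Let $\psi(e)=\mathrm{sign}(e)|e|^{1-\vartheta}$. For such $k$,
\[
\psi(E(x_k))-\psi(E(x_{k+1}))\ge\frac{(1-\vartheta)(-\Delta E)}{\max(|E(x_k)|,|E(x_{k+1})|)^{\vartheta}}\ge\kappa\|g_k\|.
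\]
(If $g_k=0$, the sequence is constant from then on.) Thus, if $x_k,\dots,x_l\in\mathcal B$, the path from $x_k$ to $x_{l+1}$ has length at most
\[
C\big(\|g_k\|^{(1-\vartheta)/\vartheta}+\|g_{l+1}\|^{(1-\vartheta)/\vartheta}\big).
\]
This tends to zero as $k\to\infty$, uniformly in $l$. Choose a large $k$ with $x_k$ close to $x_*$. Then the sequence never leaves $\mathcal B$ and has finite length, so it converges to its limit point $x_*$. \qed

\subsection{Proof of Proposition \ref{prop:mb}}

For $(x,G)$ near $(x_*,D)$, let $\pi(x,G)$ be the point $z\in\M$ near $x_*$ with $x-z\in G\,N_z\M$, where $N_z\M$ is the normal space. Since $G\succ0$, the space $G\,N_z\M$ is complementary to $T_z\M$. The implicit function theorem shows that $\pi$ is locally unique and $C^1$.

Let $k$ be large, let $x_k$ be near $x_*$, and put $z_k=\pi(x_k,D_k)$. Then
\[
g_k=\nabla^2\Loss(z_k)(x_k-z_k)+O(\|x_k-z_k\|^2).
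\]
By the Morse--Bott condition, the first term lies in $N_{z_k}\M$ and has norm at least $\kappa\|x_k-z_k\|$. Hence $\|x_k-z_k\|\le C\|g_k\|$. It also follows that $x_{k+1}$ is within $C\|g_k\|^2$ of $z_k+D_kN_{z_k}\M$, on which $\pi(\cdot,D_k)$ equals $z_k$ locally. Consequently
\[
\|z_{k+1}-z_k\|\le C\big(\|g_k\|^2+\|D_{k+1}-D_k\|\big).
\]
The right side is summable. If we start from a large $k$ with $x_k$ close enough to $x_*$, these two bounds keep all later iterates in the neighborhood where they hold. So $(z_k)$ converges and $x_k-z_k\to0$. \qed

\subsection{One-Step Estimates for the Loss \eqref{eq:loss}}

By the choice of $H_j$, we have $\partial_YW=Y\omega^6Q$ for a polynomial $Q(Y,\xi)$ with $Q(-j,\xi)=1$. For small $\eps$, on the set $\{-5\le Y\le1,\ \|\xi\|\le2\}$ we have $1/2\le Q\le2$ and $\nabla_\xi W=O(\eps)$. There $a$ is also bounded below by a positive constant, because $\sum_j\Lambda_j=1$.

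In $\Reg$, differentiation gives
\begin{align*}
\partial_p\Loss&=2p\big(1-c+\sqrt3y+O(r^{2m})\big),\\
\partial_y\Loss&=\sqrt3p^2+\sqrt3r^{m-8}(\partial_YW-r^{12}a)+O(r^{2m}),\\
\partial_c\Loss&=-p^2+r^{m+2}(2-\rho)+O(r^{2m}),\\
\partial_r\Loss&=r^{m-1}\big(mW-8Y\partial_YW+O(r^4)\big),\\
\nabla_\xi\Loss&=\tfrac12h\xi+r^m\big(\nabla_\xi W+O(r^{12})\big).
\end{align*}
Every coordinate has step size $1+o(1)$. In both variants,
\begin{equation}\label{eq:db}
\|g\|^2=(4+o(1))p^2+O(r^{2m-16}),\qquad\Delta b=(2+o(1))p^2+O(r^{2m-16}).
\end{equation}
One step from a state in $\Reg$ therefore satisfies
\begin{align}
\Delta c&=(1+o(1))p^2-r^{m+2}(2-\rho+o(1)),\label{eq:dc}\\
\Delta\log r&=-r^{m-2}\big(mW-8Y\partial_YW+o(1)\big),\label{eq:dr}\\
\Delta\theta&=-r^m\big(\partial_\theta W+o(1)\big),\label{eq:dth}\\
\Delta\mu&=-(3+o(1))\frac{p^2}{r^8}+r^{m-6}(2-\rho+o(1)),\label{eq:dmu}\\
\Delta Y&=-(3+o(1))\frac{p^2}{r^8}+(3+o(1))\,r^{m-16}\big(-Y\omega^6Q+r^{12}a\big)+O(r^{m-2}).\label{eq:dY}
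\end{align}
In \eqref{eq:dth}, the force $h\xi/2$ is radial and of size $O(r^m)$, so it contributes only $o(r^m)$. In \eqref{eq:dmu} and \eqref{eq:dY}, the change in the denominator $r^8$ contributes $O(r^{m-2})$.

Since $1-c+\sqrt3y=b+r^8(\mu+Y)$ and $\Delta b=O(r^{16})$, the normal coordinate obeys
\begin{equation}\label{eq:dp}
p_{k+1}=-p_k\big(1+2r^8(\mu+Y+o(1))\big).
\end{equation}
Finally, $\Delta h=-(1+o(1))h+(O(\eps)+o(1))r^m$. So the condition $|h|\le r^m$ is preserved by every step from $\Reg$, and we need not check it again.

\subsection{Proof of Lemma \ref{lem:burst}}

Put $v=\mu+Y$ and $q=p^2/s^2$. Then $v_*\in[3.1,3.9]$ and $q_*=o(1)$. Follow the trajectory for $\lfloor r_*^{-9}\rfloor$ steps, stopping earlier if it leaves $\Reg$. By \eqref{eq:dr}, $r=(1+o(1))r_*$ throughout. By \eqref{eq:dmu}--\eqref{eq:dp}, each of $\Delta\mu$ and $\Delta Y$ equals $-(3+o(1))sq+O(r_*^{m-16})$, and
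\[
\Delta q=4sq\,(v+o(1)).
\]
The leading terms cancel in
\[
\Delta(v^2+3q)=o(1)\,sq+O(r_*^{m-16}).
\]
Let $\Sigma$ be the sum of $sq$ over the steps taken so far. Then $v-v_*=-(6+o(1))\Sigma+o(1)$. As $v$ is bounded, so is $\Sigma$. Summing the increments gives
\begin{equation}\label{eq:inv}
\begin{gathered}
v^2+3q=v_*^2+o(1),\qquad \Sigma=\tfrac16(v_*-v)+o(1),\\
\mu-\mu_*=\tfrac12(v-v_*)+o(1),\qquad Y-Y_*=\tfrac12(v-v_*)+o(1).
\end{gathered}
\end{equation}
Thus $q\le6$, $|\mu|\le4$ and $-4\le Y\le1/2$. By \eqref{eq:db} and \eqref{eq:dc}, the accumulators and $c$ change by $O(s)$, so $\rho=\rho_*+o(1)$. The trajectory therefore does not leave $\Reg$ during these steps.

The burst has three stages.
\begin{enumerate}
\item While $v\ge1$, each step multiplies $q$ by at least $1+3s$. Since $q_*\ge r_*^{2m}/4$ and $q\le6$, this lasts $O(s^{-1}\log(1/s))$ steps.
\item While $|v|\le2$, equation \eqref{eq:inv} gives $q\ge1$, so $\Delta v\le-5s$. After $O(s^{-1})$ further steps, $v$ drops just below $-2$, still with $q\ge1$.
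\item From then on $v\le-1$, because $v$ increases by at most $O(r_*^{m-16})$ per step. Each step multiplies $q$ by at most $1-3s$. After $O(s^{-1}\log(1/s))$ more steps there is a first time $k_1$ in this stage with $|p|\le r_*^m/2$.
\end{enumerate}
The three stages take fewer than $\lfloor r_*^{-9}\rfloor$ steps in total. At $k_1$ we have $|p|\ge r_*^m/4$ by \eqref{eq:dp}. Since $q=o(1)$ and $v<0$ there, \eqref{eq:inv} gives $v=-v_*+o(1)$. The remaining claims follow from \eqref{eq:inv} and $\sum p_k^2=s\Sigma$. \qed

\subsection{Proof of Lemma \ref{lem:cycle}}

Let $\alpha=2-\rho_*\in[0.9,1.1]$, and let $e$ be the unit vector with angle $\theta_*$. Use the slow time $t=(k-k_1)r_*^{m-6}$. Let $k_2$ be the first time after $k_1$ at which $|p|>r_*^m$, or $t>4$, or the state leaves $\Reg$. We will see that only the first alternative occurs.

By \eqref{eq:db}--\eqref{eq:dth} and Lemma~\ref{lem:burst}, between $k_0$ and $k_2$ the quantities $\log r$ and $\theta$ change by $O(r_*^4)$ and $O(r_*^6)$, while $c$ and the accumulators change by $O(s)$. So $r=(1+o(1))r_*$, $\rho=\rho_*+o(1)$ and $\xi=e+o(1)$. For $k_1\le k<k_2$, the terms containing $p^2$ in \eqref{eq:dmu} and \eqref{eq:dY} are $O(r_*^{2m-8})$. In particular,
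\begin{equation}\label{eq:mut}
\mu=-Y_*+\alpha t+o(1).
\end{equation}

\textbf{Waiting times.} For $Y\le0$, both terms in the parenthesis of \eqref{eq:dY} are nonnegative. The second contributes at least $\kappa r_*^{m-4}$ to $\Delta Y$, which dominates all errors. Hence
\[
\Delta Y=(1+o(1))\frac{r_*^{m-6}}{w(Y)},\qquad w(Y)=\frac{r_*^{10}}{3\big(|Y|\,\omega(Y)^6Q(Y,e)+r_*^{12}a(Y,e)\big)} .
\]
The denominator of $w$ is Lipschitz and at least $\kappa r_*^{12}$, while $\Delta Y=O(r_*^{m-16})$. So $w$ changes by a factor $1+o(1)$ over a step, and the slow time needed to cross an interval is $(1+o(1))\int w\,dY+o(1)$.

Fix $\delta\in(0,0.1)$ and substitute $Y=-j+r_*^2z$ on $[-j-\delta,-j+\delta]$. The resulting integrand is bounded by $C/(1+z^6)$. Dominated convergence, scaling in $z$, and \eqref{eq:aj} give, uniformly in $e$,
\[
\int_{-j-\delta}^{-j+\delta}w\,dY=\tau_j+o(1),\qquad\tau_j=\big(1-\eps S_j(e)\big)^{-5/6}=1+O(\eps).
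\]
The integral of $w$ over the rest of $[-5,-\delta]$ is $o(1)$.

At time $k_1$ we have $Y<-3-\delta$ by Lemma~\ref{lem:burst}, so all three treads lie ahead. The increments of $Y$ are $o(1)$, positive on $[-5,0]$, and negative on $[\delta,1]$. Once $Y$ reaches $-\delta$, it therefore stays in $[-2\delta,2\delta]$. Together with \eqref{eq:mut}, this shows that the state is still in $\Reg$ at $k_2$.

Let $\bar Y(t)$ be the step function that equals $-3$, $-2$, $-1$ for successive durations $\tau_3$, $\tau_2$, $\tau_1$, and equals $0$ afterwards. Since $\delta$ was arbitrary, for each fixed continuous function $\varphi$ and all $k\in[k_1,k_2]$,
\begin{equation}\label{eq:avg}
r_*^{m-6}\sum_{k_1\le l<k}\varphi(Y_l,\xi_l)=\int_0^t\varphi(\bar Y(t'),e)\,dt'+o(1).
\end{equation}
Moreover, $Y\le-2.9$ for $t\le1/2$, and $Y=o(1)$ for $t\ge3.1$.

\textbf{The delay.} By \eqref{eq:dp}, \eqref{eq:mut} and \eqref{eq:avg},
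\begin{equation}\label{eq:delay}
\log\frac{|p_k|}{|p_{k_1}|}=2r_*^{14-m}\big(J(t)+o(1)\big),\qquad J(t)=\int_0^t\big(-Y_*+\alpha t'+\bar Y(t')\big)\,dt' .
\end{equation}
For $t\le1/2$ we have $\mu+Y<-1$, so $|p|$ decreases. The function $J$ is convex with $J(0)=0$, and on $[3.1,4]$ it equals
\[
-Y_*t+\tfrac12\alpha t^2-\sum_jj\tau_j=\tfrac12\alpha t^2-6+O(\eps).
\]
For small $\eps$ we get $J(3.1)<-0.7$ and $J(4)>1$. Convexity then gives $J\le-0.1$ on $[1/2,3.1]$. On $[3.1,4]$ we have $J'\ge2$, so $J$ has a single zero there,
\[
T=\sqrt{12/\alpha}+O(\eps).
\]
Since $r_*^m/|p_{k_1}|\in[2,4]$, equation \eqref{eq:delay} shows that $|p|$ first exceeds $r_*^m$ at slow time $T+o(1)<4$. This is the time $k_2$. At that time
\[
|p|=(1+o(1))r^m,\qquad Y=o(1),\qquad\mu=\sqrt{12\alpha}+O(\eps)+o(1).
\]
As $\sqrt{12\alpha}\in[3.28,3.64]$, all conditions in \eqref{eq:P1} hold except possibly the one on $\rho$.

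\textbf{The changes in $c$ and the accumulators.} By \eqref{eq:dc} and Lemma~\ref{lem:burst}, the total change in $c$ is
\[
\big(\tfrac13(\mu_*+Y_*)-\alpha T+o(1)\big)s\in[-3s,-s].
\]
By \eqref{eq:db}, the squared gradient norms sum to $\big(\tfrac43(\mu_*+Y_*)+o(1)\big)s\le6s$. This proves claims 1 and 2.

\textbf{The change in $\rho$.} The burst changes $\log r$ by only $O(r_*^{m-11})$. The function $Y\partial_YW$ vanishes at all four values of $\bar Y$. So by \eqref{eq:dr} and \eqref{eq:avg}, the total change in $\log r$ is
\[
-mr_*^4\Big(\sum_j\tau_jW(-j,e)+\Big(T-\sum_j\tau_j\Big)W(0,e)+o(1)\Big).
\]
The change in $\log c$ is $O(r_*^6)$. Using the normalization \eqref{eq:W0}, we find that $\log\rho=\log c-2\log r$ changes by
\[
2mr_*^4\Big[\Big(\sqrt{\tfrac{12}{2-\rho_*}}-\sqrt{12}\Big)W_0(0)+O(\eps)+o(1)\Big].
\]
Recall that $W_0(0)<0$. For small $\eps$ and $\bar r$, this change is negative if $\rho_*\ge1.05$ and positive if $\rho_*\le0.95$. It is always $o(1)$. Hence $\rho\in[0.9,1.1]$ at $k_2$, which completes \eqref{eq:P1}.

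\textbf{The rotation.} The burst changes $\theta$ by only $O(r_*^{m-9})$. We have $\partial_\theta W(-j,e)=-\eps S_j(e)$ and $\partial_\theta W(0,e)=0$. Also $\sum_jS_j(e)=0$ and $\sum_jS_j(e)^2=3/2$. By \eqref{eq:dth} and \eqref{eq:avg}, the total change in $\theta$ is
\[
r_*^6\Big(\eps\sum_j\tau_jS_j(e)+o(1)\Big)=r_*^6\Big(\tfrac54\eps^2+O(\eps^3)+o(1)\Big).
\]
This is at least $\eps^2r_*^6$ when $\eps$, and then $\bar r$, are small enough. \qed

\subsection{Proof of Theorem \ref{thm:main}}

First take $\eta=1$ and the loss \eqref{eq:loss}. Let $r_0=\bar r/4$, and start all accumulators at $\beta=1-r_0^2-3.5r_0^8$. The point
\[
p=r_0^m,\quad y=0,\quad c=r_0^2,\quad r=r_0,\quad\xi=(1,0)
\]
satisfies \eqref{eq:P1} and \eqref{eq:P2} strictly. So every point in an open neighborhood $U$ of it gives a primed state with $r\le\bar r/3$.

Start in $U$ and apply Lemma~\ref{lem:cycle} repeatedly. Write $c_{(n)},r_{(n)},\theta_{(n)}$ for the values after $n$ cycles. To continue the induction we must check \eqref{eq:P2}. Since $c_{(n)}$ decreases,
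\[
r_{(n)}^2\le\frac{c_{(0)}}{0.9}\le\frac{1.1}{0.9}\cdot\frac{\bar r^2}{9}<\frac{\bar r^2}{4}.
\]
By claims 1 and 2, every squared accumulator lies between $\beta^2$ and $\beta^2+6c_{(0)}$. So all accumulators are $1+O(\bar r^2)$. The state is therefore primed after every cycle, and the trajectory stays in $\Reg$ forever. In particular it is bounded.

Claim 1 gives $0<c_{(n+1)}\le c_{(n)}-(c_{(n)}/1.1)^4$, so $c_{(n)}\to0$ and $r_{(n)}\to0$. Within a cycle $r$ changes by a bounded factor. By the definition of $\Reg$, all of $p,y,c,r,h$ tend to zero along the full sequence.

Claim 1 also gives $\log(c_{(n)}/c_{(n+1)})\le4r_{(n)}^6$. With claim 3, this yields
\[
\theta_{(n)}-\theta_{(0)}\ge\frac{\eps^2}{4}\log\frac{c_{(0)}}{c_{(n)}}\longrightarrow\infty .
\]
The one-step increments of $\theta$ tend to zero by \eqref{eq:dth}. Hence the set of limit points is exactly the circle $\{p=y=c=r=0,\ \|\xi\|=1\}$.

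For general $\eta$ and $b_0$, use the polynomial $\widehat\Loss(x)=(\eta b_0/\beta)\Loss(x/\eta)$. Its gradient at $\eta x_k$ is $(b_0/\beta)g_k$. By induction, AdaGrad on $\widehat\Loss$ with parameters $(\eta,b_0)$, started at $\eta x_0$, has accumulators $(b_0/\beta)b_{k,i}$ and iterates $\eta x_k$. So the theorem holds with the open set $\eta U$. \qed

\subsection{Proof of Lemma \ref{lem:phase}}

The difference between the two sides of \eqref{eq:phase} is analytic in $(t,P)$ and odd in $t$. After division by $t$, it is an analytic function of $(t^2,P)$. From $\arcsin z=z+z^3/6+O(z^5)$ and $\varrho_i=1+O(P^2)$, this function equ\[
8(t^2-P)+O(t^4+P^2).
\]
The analytic implicit function theorem gives the solution $t^2=\sigma(P)$. \qed

\subsection{Proof of Theorem \ref{thm:gd}}

We have $F=P+O(P^2)$, $1-u_i=O(P)$ and $B(0)=2$. So $\Loss$ is analytic near $\Gamma$, and as a point approaches $\Gamma$,
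\[
\Loss=(1+o(1))|p|^2,\qquad\langle p,\nabla_p\Loss\rangle=(2+o(1))|p|^2.
\]
Near $\Gamma$, the zero set and the critical set are therefore both $\{p=0\}$, and the Hessian there is positive definite in $p$. This is the Morse--Bott condition.

Put $Z=\xi y\bar p^{\,2}$. When $p,y,\xi\ne0$, the real gradients of $\mathrm{Re}\,Z$ with respect to these variables are $2pZ/|p|^2$, $y\bar Z/|y|^2$ and $\xi\bar Z/|\xi|^2$. For a small $\bar P>0$, consider the nonempty set
\[
\mathcal S=\big\{\,0<P<\bar P,\ \ |y|^2=\Upsilon(P),\ \ |\xi|=1,\ \ Z\in i\R_{>0}\,\big\}.
\]
On $\mathcal S$ we have $BZ=iPt$ with $t=\sqrt{\sigma(P)}$. The terms in which $u_2$, $u_3$ or $B$ is differentiated vanish there. By the definition of $F'$, one gradient step is
\[
p\mapsto-p\,(u_1+2it),\qquad y\mapsto y\,\big(u_2+i(4-9P)t\big),\qquad\xi\mapsto\xi\,(u_3+iPt).
\]
The three multipliers have moduli $\varrho_1$, $\varrho_2$ and $1$, so the conditions on $|y|$ and $|\xi|$ are preserved. By \eqref{eq:phase}, the argument of $Z$ is unchanged. Thus $\mathcal S$ is invariant, and on it
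\[
P_{k+1}=P_k(1-P_k^2)^2 .
\]
It follows that $P_k$ decreases to $0$ and $P_{k+1}^{-2}-P_k^{-2}\to4$. Hence $P_k\sim(4k)^{-1/2}$, and $\Loss(x_k)=F(P_k)$ decreases strictly with the same asymptotics.

The argument of $\xi$ increases at step $k$ by $\arcsin\big(P_k\sqrt{\sigma(P_k)}\big)\sim(4k)^{-3/4}$. These increments tend to zero and have infinite sum. Since $p_k$ and $y_k$ tend to zero, the set of limit points is $\Gamma$. \qed

\end{document}
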